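\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{Overconfidence in Distributed Gaussian Learning\\ over Data-dependent Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributed Gaussian learning algorithm of Nedi\'c, Olshevsky and Uribe when the communication graphs may depend on the observations. We ask how large the squared errors of the agents can be relative to the variances that they report. The worst case has order exactly $1/\rho$, where $\rho$ is the smallest fraction of its stand-alone precision that any agent has held. The upper bound needs no connectivity and holds simultaneously for all sequences of directed graphs, including those chosen with knowledge of future data. A causal rule on three agents matches it. The centralized law of the iterated logarithm holds uniformly over the graphs if and only if $\rho\log\log k\to\infty$ with the time $k$. For equally precise agents, the original weights allow overconfidence exponential in the number of agents, even if every graph is strongly connected. A local change of the weights makes it polynomial on all directed graphs.
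\end{abstract}

\section{Introduction}

Non-Bayesian learning rules, in the line of Jadbabaie et al.~\cite{jad}, let a group of agents pool its observations by exchanging beliefs. For Gaussian observations, Nedi\'c, Olshevsky and Uribe~\cite{nou} reduced such a rule to updates of two numbers, a mean and a precision. Each agent splits its precision among itself and its out-neighbors, which allows the graphs to be directed and time-varying.

The available guarantees restrict the graphs in one of two ways. The first is uniform connectivity, which gives an $O(1/k)$ bias in~\cite{nou} and $O(1/k)$ disagreement for a related algorithm in~\cite{zhang}. The second is independence between the graphs and the noise, as in the polynomial rates of~\cite{wang} and the large deviation rates of~\cite{baj}. State-dependent links have been studied for optimization with doubly stochastic weights~\cite{lobel}, and adaptive measurements with a fixed mixing matrix in~\cite{tsil}.

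A Gaussian belief contains an error bar as well as an estimate. Suppose that all agents observe the same parameter, so that each of them could learn it alone. If the graphs are independent of the data, the error bars of~\cite{nou} are conservative. However, who talks to whom often depends on what has been observed, and selective sharing is known to cause polarization in economic models~\cite{bowen}. How overconfident can the agents be made by the choice of the graphs alone, when every observation is unbiased and every message is truthful? We are not aware of earlier work on this question.

We show that the answer is determined by the precisions themselves. Let $Q_k$ be the sum of the squared errors at time $k$, each multiplied by the reported precision. Let $\rho_k$ be the smallest ratio, up to time $k$, between the precision of an agent and the one it would have without communication. Almost surely, uniformly over all graph sequences,
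\[
\sqrt{Q_k}\le \frac{C}{\sqrt{\rho_k}}+(1+o(1))\sqrt{2\log\log k}.
\]
Neither the power of $\rho_k$ nor the constant $2$ can be improved. The main step is a deterministic bound on the $p$-variation, with $p<2$, of averaging dynamics on arbitrary directed graphs.

Section~\ref{sec_main} contains the model, the two bounds and the resulting thresholds. Section~\ref{sec_weights} applies them to undirected graphs and to modified weights, and compares them with earlier results. Section~\ref{sec_examples} works out two examples, and Section~\ref{sec_conclusions} lists open problems.

\textbf{Notation}: as in~\cite{nou}, agents appear as superscripts and times as subscripts, $s_k^i$ is a realization of $S_k^i$, and a prime denotes transposition. For a sequence $v$ and a set of times $I$, we write $\osc_I v=\max_{s,t\in I}|v_s-v_t|$. The letter $c$ denotes an absolute constant that may change between occurrences.

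\section{Problem Setup, Algorithm and Results}\label{sec_main}

There are $n\ge2$ agents. At each time $k\ge1$, agent $i$ observes $S_k^i\sim\mathcal N(\theta^*,1/\tau^i)$, where $\tau^i>0$ and all observations are independent. We choose the unit of measurement so that $\min_i\tau^i=1$, and we put $T=\sum_i\tau^i\ge n$. Starting from $\tau_1^i=\tau^i$ and $\theta_1^i=s_1^i$, the algorithm of~\cite{nou} is
\begin{subequations}\label{alg}
\begin{align}
\tau_{k+1}^i&=\sum_{j=1}^n[A_k]_{ij}\tau_k^j+\tau^i,\\
\theta_{k+1}^i&=\frac{\sum_{j=1}^n[A_k]_{ij}\tau_k^j\theta_k^j+\tau^is_{k+1}^i}{\tau_{k+1}^i}.
\end{align}
\end{subequations}
The belief of agent $i$ is $\mathcal N(\theta_k^i,1/\tau_k^i)$. For a directed graph $\mathcal G_k$ with edges $E_k$ and out-degrees $d_k^j$, the weights are
\begin{align}\label{weights}
[A_k]_{ij}=\begin{cases}\frac1{d_k^j+1}&\text{if $(j,i)\in E_k$ or $i=j$},\\0&\text{otherwise.}\end{cases}
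\end{align}
More generally, we fix $\gamma\in(0,1/n]$ and call a matrix \textit{admissible} if it is column stochastic with all diagonal entries at least $\gamma$. All sequences $\{A_k\}$ below are admissible unless stated otherwise. In particular, $\sum_i\tau_k^i=Tk$.

Define the \textit{overconfidence} and the \textit{retention} by
\[
Q_k=\sum_{i=1}^n\tau_k^i(\theta_k^i-\theta^*)^2,\qquad
\rho_k=\min_{t\le k}\min_i\frac{\tau_t^i}{t\tau^i}.
\]
Note that $1/k\le\rho_k\le1$, and that $\rho_k$ is a function of the matrices only. For $0<\rho\le1$, let
\[
Q_k^*(\rho)=\sup\{Q_k:\ A_1,\dots,A_{k-1}\text{ with }\rho_k\ge\rho\}.
\]
The supremum is taken after the observations are realized, so it covers every form of dependence between graphs and data.

Let $\bar\theta_k=\frac1{Tk}\sum_{t\le k}\sum_i\tau^is_t^i$ be the centralized estimate, and let $Z_k=\sqrt{Tk}\,(\bar\theta_k-\theta^*)$. Since $\sum_i\tau_k^i\theta_k^i=Tk\bar\theta_k$, we have
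\begin{align}\label{split}
Q_k=Z_k^2+\sum_i\tau_k^i(\theta_k^i-\bar\theta_k)^2.
\end{align}

We will use two classical results. The second applies because $\sqrt kZ_k$ is a standard Gaussian random walk.

\begin{lemma}\label{lem_conc}
[Theorem 5.6 in~\cite{blm}] If $F$ is a $1$-Lipschitz function of a standard Gaussian vector and $y\ge0$, then each of the events $F\ge\E F+y$ and $F\le\E F-y$ has probability at most $e^{-y^2/2}$.
\end{lemma}

\begin{lemma}\label{lem_lil}
[\cite{hw}, \cite{de}] Almost surely, $\limsup_k Z_k^2/(2\log\log k)=1$. Moreover, $\max_{k\le K}Z_k^2/(2\log\log K)\to1$ in probability as $K\to\infty$.
\end{lemma}

\subsection{Backward trajectories}

Put $x_t^i=\tau_t^i(\theta_t^i-\theta^*)$ and $\xi_t^i=\tau^i(S_t^i-\theta^*)\sim\mathcal N(0,\tau^i)$. Then $x_1=\xi_1$ and $x_{t+1}=A_tx_t+\xi_{t+1}$. Fix a time $k$, the matrices and a vector $u_k\in\mathbb R^n$. The \textit{backward trajectory} is defined by $u_t=A_t'u_{t+1}$ for $1\le t<k$. It satisfies
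\begin{align}\label{dual}
u_k'x_k=\sum_{t=1}^ku_t'\xi_t,\qquad u_k'\tau_k=\sum_{t=1}^ku_t'\tau.
\end{align}
The three lemmas of this subsection are deterministic.

We call a triple $(t,j,i)$ a \textit{move} from $u_t^j$ to $u_{t+1}^i$. Its weight and length are
\[
w_t^{ij}=[A_t]_{ij}\tau_t^j,\qquad \ell_t^{ij}=|u_{t+1}^i-u_t^j|.
\]
We omit the indices in sums over moves. For a function $f$, write $\langle f\rangle_t=\sum_i\tau_t^if(u_t^i)$. The \textit{energy} is $V_t=\sum_i\tau_t^i(u_t^i)^2$. The next lemma adapts the comparison functions of Touri and Nedi\'c~\cite{touri} to a growing total precision.

\begin{lemma}\label{lem_energy}
For differentiable $f$, let $\mathcal R_f(y,z)=f(z)-f(y)-\frac{df}{dy}(y)(z-y)$. Then
\begin{align}\label{taylor}
\langle f\rangle_{t+1}-\langle f\rangle_t={}&\sum_i\tau^if(u_{t+1}^i)\nonumber\\
&+\sum_{i,j}w_t^{ij}\,\mathcal R_f(u_t^j,u_{t+1}^i).
\end{align}
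Moreover, for $1\le K\le k$,
\begin{align}
V_K&=\sum_{t\le K}\sum_i\tau^i(u_t^i)^2+\sum_{t<K}w\ell^2,\label{energy}\\
V_K&\le\Big(\frac{K+1}{k+1}\Big)^{1/T}V_k.\label{decay}
\end{align}
\end{lemma}

\begin{proof}
Eq.~\eqref{taylor} follows from $\tau_{t+1}^i=\tau^i+\sum_jw_t^{ij}$, $\tau_t^j=\sum_iw_t^{ij}$ and $\sum_iw_t^{ij}(u_{t+1}^i-u_t^j)=0$. Taking $f(z)=z^2$ and summing gives Eq.~\eqref{energy}. Since $\tau^i\ge1$ and $\tau_{t+1}^i\le T(t+1)$, the same choice gives $V_{t+1}-V_t\ge V_{t+1}/(T(t+1))$. Hence $V_K\le V_k\exp(-\frac1T\sum_{t=K+1}^k\frac1t)$, which implies Eq.~\eqref{decay}.
\end{proof}

If the matrices are independent of the data, condition on them and let $u_k$ be the $i$-th unit vector. By Eqs.~\eqref{dual} and~\eqref{energy}, $x_k^i$ is centered with variance at most $\tau_k^i$. Thus $\E Q_k\le n$ in that case.

Let $\sigma=\sqrt{V_K/(TK)}$, the root mean square of $u_K$ under the precisions. We assume $V_K>0$, since otherwise the trajectory vanishes up to time $K$. The following lemma says that little energy is spent on moves much shorter than $\sigma$. The reason is that the trajectory has only $n$ values at each time, so each value lies in a cluster that is isolated at some scale.

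\begin{lemma}\label{lem_short}
For every $\delta>0$,
\[
\sum_{t<K,\ \ell\le\delta}w\ell^2\le48n\,(\delta/\sigma)^{1/n}\,V_K.
\]
\end{lemma}

\begin{proof}
Let $\eta=(\delta/\sigma)^{1/n}$. By Eq.~\eqref{energy} we may assume $\eta<1/6$. Consider the $n$ scales $R=\sigma,\sigma\eta,\dots,\sigma\eta^{n-1}$. Call a move $(t,j,i)$ \textit{$R$-good} if its length is at most $\delta$ and no coordinate of $u_{t+1}$ has distance in $(3\eta R,3R]$ from $u_{t+1}^i$. These $n$ ranges of distances are disjoint, and there are only $n-1$ other coordinates. So each move of length at most $\delta$ is good at some scale. It suffices to show, for each scale, that
\begin{align}\label{good}
\sum_{t<K,\ R\text{-good}}w\ell^2\le48\eta V_K.
\end{align}

Fix $R$ and put $\varepsilon=6\eta R$, so that $2\delta\le\varepsilon<R$. Define
\[
b(z)=\begin{cases}(R-\varepsilon)(R-z^2/\varepsilon)&\text{if }|z|\le\varepsilon,\\(R-|z|)^2&\text{if }\varepsilon\le|z|\le R,\\0&\text{if }|z|\ge R.\end{cases}
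\]
This function is continuously differentiable, takes values in $[0,R^2]$, and is strictly decreasing in $|z|$ on $[0,R]$. Its second derivative is at most $2$ almost everywhere and equals $2-2R/\varepsilon$ on $(-\varepsilon,\varepsilon)$. With $J_h=[hR,(h+2)R]$, define the potential
\[
\Psi_t=\sum_{h\in\mathbb Z}\ \max_{a\in J_h}\ \sum_i\tau_t^i\,b(u_t^i-a).
\]

Fix $t<K$, let $a_h$ be maximizers at time $t+1$, and put $f(z)=\sum_hb(z-a_h)$. Then $\Psi_{t+1}=\langle f\rangle_{t+1}$ and $\Psi_t\ge\langle f\rangle_t$. The $h$-th term of $f$ vanishes outside $((h-1)R,(h+3)R)$, and a point lies in at most four such intervals. Hence $0\le f\le4R^2$, and the second derivative of $f$ is at most $8$ almost everywhere. In particular, $\mathcal R_f\le4\ell^2$ for every move.

Now let an $R$-good move at time $t$ end at $y$, and take $h$ with $|y-(h+1)R|\le R/2$. Coordinates of $u_{t+1}$ farther than $3R$ from $y$ are farther than $R$ from $J_h$. So the sum maximized by $a_h$ involves only coordinates in $Y=[y-\varepsilon/2,y+\varepsilon/2]\subset J_h$. Replacing $a\in J_h\setminus Y$ by the nearest point of $Y$ decreases no term of that sum and strictly increases the term of $y$. Therefore $a_h\in Y$, and the whole move lies within $\varepsilon$ of $a_h$. There the second derivative of $f$ is at most $8-2R/\varepsilon$, so $\mathcal R_f\le(4-R/\varepsilon)\ell^2$ for this move.

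By Eq.~\eqref{taylor}, with sums over the moves at time $t$,
\[
\Psi_{t+1}-\Psi_t\le4R^2T+4\sum w\ell^2-\frac R\varepsilon\sum_{R\text{-good}}w\ell^2.
\]
Sum over $t<K$, and use $\Psi_K\ge0$, $\Psi_1\le4R^2T$ and Eq.~\eqref{energy}. Since $R\le\sigma$, we obtain
\[
\frac R\varepsilon\sum_{t<K,\ R\text{-good}}w\ell^2\le4R^2TK+4V_K\le8V_K.
\]
This is Eq.~\eqref{good}.
\end{proof}

Next, we turn the bound on moves into a bound on the path of a single coordinate.

\begin{lemma}\label{lem_var}
Let $p=2-\frac1{2n}$. Suppose that $\tau_t^j\ge m$ for all $j$ and all $t\in[K_0,K]$. Then, for every $i$ and every family $\mathcal I$ of disjoint intervals of times in $[K_0,K]$,
\[
\sum_{I\in\mathcal I}(\osc_Iu^i)^p\le c\,n^4\,\frac{TK}{\gamma m}\,\sigma^p.
\]
\end{lemma}

\begin{proof}
Fix $z>0$ and put $\delta=\sigma z$. Let $\Lambda$ be the sum of $w\ell$ over the moves with $t<K$ and $\ell>\delta$. Eq.~\eqref{energy} gives $\Lambda\le V_K/\delta$. Applying Lemma~\ref{lem_short} to the lengths in each range $(2^h\delta,2^{h+1}\delta]$, and using $n\ge2$, also gives
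\[
\Lambda\le\sum_{h\ge0}\frac{48n(2^{h+1}z)^{1/n}V_K}{2^h\delta}\le240n\,z^{1/n}\frac{V_K}\delta.
\]

Let $g_t^{ij}=|u_{t+1}^i-u_{t+1}^j|$, and define
\[
\Delta_t=\sum_{i,j:\ g_t^{ij}>2\delta}[A_t]_{ij}\,g_t^{ij}.
\]
We have $g_t^{ij}\le\ell_t^{ij}+\ell_t^{jj}$. So if $g_t^{ij}>2\delta$, the larger of these two lengths exceeds $\delta$ and is at least $g_t^{ij}/2$. For $K_0\le t<K$ we also have $[A_t]_{ij}\le w_t^{ij}/m$ and $\sum_i[A_t]_{ij}=1\le w_t^{jj}/(\gamma m)$. Consequently,
\begin{align}\label{drift}
\sum_{t=K_0}^{K-1}\Delta_t\le\frac{2\Lambda}{\gamma m}.
\end{align}

We claim that, for $s<t$ and $\Delta=\Delta_s+\dots+\Delta_{t-1}$,
\begin{align}\label{gap}
|u_s^i-u_t^i|\le2n(\delta+\Delta).
\end{align}
Start at $u_t^i$ and go up through the sorted coordinates of $u_t$, until the next gap exceeds $2\delta+2\Delta$ or no coordinate is left. The value $a$ reached is at most $u_t^i+2(n-1)(\delta+\Delta)$. Let $\mathcal L=\{j:u_t^j\le a\}$, and let $\mathcal H$ be its complement. Suppose that at time $r+1$ all values in $\mathcal H$ exceed all values in $\mathcal L$ by more than $2\delta$. For $j\in\mathcal L$,
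\begin{align*}
u_r^j&\le\max_{h\in\mathcal L}u_{r+1}^h+\sum_{h\in\mathcal H}[A_r]_{hj}(u_{r+1}^h-u_{r+1}^j)\\
&\le\max_{h\in\mathcal L}u_{r+1}^h+\Delta_r.
\end{align*}
Likewise, the minimum over $\mathcal H$ falls by at most $\Delta_r$. By induction on $r=t-1,\dots,s$, the two groups stay more than $2\delta$ apart, and $u_s^i\le a+\Delta$. The same argument applied to $-u$ completes the proof of Eq.~\eqref{gap}.

Let $N(z)$ count the intervals $I\in\mathcal I$ with $\osc_Iu^i>4n\sigma z$. By Eq.~\eqref{gap}, each of them contributes more than $\delta$ to the sum in Eq.~\eqref{drift}. Since $V_K/\delta^2=TK/z^2$,
\[
N(z)\le\frac{2\Lambda}{\gamma m\delta}\le\frac{480nTK}{\gamma m}\min\{z^{-2},z^{-2+1/n}\}.
\]
The sum in the lemma equals $p(4n\sigma)^p\int_0^\infty z^{p-1}N(z)\,dz$. The result follows because $\int_0^1z^{p-3+1/n}dz=\int_1^\infty z^{p-3}dz=2n$.
\end{proof}

\subsection{Main results}

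\begin{theorem}\label{thm_upper}
There is a constant $C=cT^8/\gamma$ such that
\begin{align}\label{mean}
\E\,Q_k^*(\rho)\le C^2/\rho\qquad\text{for all $k$ and $0<\rho\le1$.}
\end{align}
Moreover, let $\alpha\in(0,1)$ and $L_k=\log\log_2(4k)$. With probability at least $1-\alpha$, simultaneously for all $k\ge1$ and all admissible sequences,
\begin{align}\label{anytime}
\sqrt{Q_k}\le\frac C{\sqrt{\rho_k}}+\sqrt{2L_k+2\log\frac{3L_k^2}\alpha}.
\end{align}
\end{theorem}

\begin{proof}
Let $H_a=\{2^a,\dots,2^{a+1}-1\}$. Fix $l\ge0$ and $\rho$, and put $F=\max_{k\in H_l}\sqrt{Q_k^*(\rho)}$. By the Cauchy--Schwarz inequality, $\sqrt{Q_k}$ is the maximum of $u_k'x_k$ subject to $V_k=1$. So Eq.~\eqref{dual} gives
\[
F=\sup_{u\in\mathcal U}\sum_tu_t'\xi_t.
\]
Here $\mathcal U$ is the deterministic set of backward trajectories with $k\in H_l$, $\rho_k\ge\rho$ and $V_k=1$, extended by zero after time $k$. By Eq.~\eqref{energy}, $F$ is a $1$-Lipschitz function of the standard Gaussian variables $\xi_t^i/\sqrt{\tau^i}$.

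To bound $\E F$, fix an agent $i$ and a block $H_a$ with $a\le l$, and put $v_a=2^{(a+1-l)/T}$. For $u\in\mathcal U$, let $K=\min\{k,2^{a+1}-1\}$. Eq.~\eqref{decay} gives $V_K\le v_a$, and all precisions are at least $m=\rho2^a$ on $[2^a,K]$. By Eq.~\eqref{energy},
\begin{align}\label{size}
\sum_{t\in H_a}(u_t^i)^2\le v_a,\qquad\max_{t\in H_a}(u_t^i)^2\le\frac{v_a}{\rho2^a}.
\end{align}

Expand $u^i$ and $\xi^i/\sqrt{\tau^i}$ in the orthonormal Haar basis of $\mathbb R^{H_a}$. This basis has one constant vector and, at each level $0\le r<a$, one vector for each of the $2^r$ dyadic intervals $I$ of length $2^{a-r}$. That vector equals $\pm|I|^{-1/2}$ on the two halves of $I$. Let $U_r$ and $G_r$ be the vectors of level-$r$ coefficients of $u^i$ and of the noise. Each $G_r$ is standard Gaussian and does not depend on $u$.

For the levels with $2^r\le1/\rho$, we use $\|U_r\|_2\le\sqrt{v_a}$ and $\E\|G_r\|_2\le2^{r/2}$. Together with the constant vector, they contribute at most $c\sqrt{v_a/\rho}$ to the expected supremum of the inner product.

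For the remaining levels, we apply Lemma~\ref{lem_var} to the level-$r$ intervals inside $[2^a,K]$. At most one other interval has nonzero oscillation, and Eq.~\eqref{size} bounds it. Hence
\[
\sum_I(\osc_Iu^i)^p\le\frac{cT^5}{\gamma\rho}\Big(\frac{v_a}{2^a}\Big)^{p/2}.
\]
The coefficient of $I$ has absolute value at most $|I|^{1/2}\osc_Iu^i$, so
\[
\|U_r\|_p\le cT^5\gamma^{-1}\rho^{-1/p}\,2^{-r/2}\sqrt{v_a}.
\]
Let $q<3$ be the exponent conjugate to $p$, and let $\kappa=\frac1p-\frac12=\frac12-\frac1q\ge\frac1{8n}$. As $\E\|G_r\|_q\le2\cdot2^{r/q}$, H\"older's inequality gives
\begin{align}\label{level}
\E\sup_{u\in\mathcal U}U_r'G_r\le cT^5\gamma^{-1}\sqrt{v_a/\rho}\;(\rho2^r)^{-\kappa}.
\end{align}
The factors $(\rho2^r)^{-\kappa}$ with $2^r>1/\rho$ sum to at most $cn$. Also, $\sum_{a\le l}\sqrt{v_a}\le cT$ and $\sum_i\sqrt{\tau^i}\le T$. Summing over $r$, $a$ and $i$ yields
\[
\E F\le cT^8/(\gamma\sqrt\rho).
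\]
By Lemma~\ref{lem_conc}, the variance of $F$ is at most $4$. This proves Eq.~\eqref{mean}.

Finally, let $\omega_l=3(l+2)\log^2(l+2)$, so that $\sum_{l\ge0}1/\omega_l\le1$. For all $l,h\ge0$, apply Lemma~\ref{lem_conc} with $\rho=2^{-h}$ and failure probability $\alpha2^{-h-1}/\omega_l$. With probability at least $1-\alpha$, for all $l$ and $h$,
\[
F\le cT^8\gamma^{-1}2^{h/2}+\sqrt{2(h+1)\log2}+\sqrt{2\log(\omega_l/\alpha)}.
\]
The first term absorbs the second. Given $k$ and the matrices, choose $l$ and $h$ with $k\in H_l$ and $2^{-h}\le\rho_k<2^{1-h}$. Since $\omega_l\le3e^{L_k}L_k^2$, Eq.~\eqref{anytime} follows.
\end{proof}

\begin{rem}
The bound on the diagonal entries cannot be dropped. Take two agents with $\tau^i=1$, and let each $A_t$ be the identity or the swap. Then $\rho_k=1$, but hindsight can achieve $x_k^1=\xi_k^1+\sum_{t<k}\max\{\xi_t^1,\xi_t^2\}$, so $Q_k$ grows linearly.
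\end{rem}

The next theorem shows that the order $1/\rho$ is attained with the original weights, and without knowledge of $\theta^*$ or of the future. One agent sends its good news to a second agent and its bad news to a third.

\begin{theorem}\label{thm_lower}
Let $n\ge3$, $k\ge1$ and $1/k\le\rho\le1$, and use the weights in Eq.~\eqref{weights}. There is a rule that selects each $\mathcal G_t$ from the observations of one agent up to time $t$, such that $\rho_k\ge\rho$ always and
\[
\E\sqrt{Q_k}\ge\frac1{31\sqrt{n\rho}}.
\]
\end{theorem}

\begin{proof}
If $\rho>1/12$, use empty graphs and $\E\sqrt{Q_k}\ge\E|Z_k|=\sqrt{2/\pi}$. Otherwise, label the agents so that $\tau^1\ge T/n$, and let $M=\lceil2\rho k\rceil\le3\rho k$. Let $\zeta_a$ be the sum of $\xi_t^1$ over $(a-1)M<t\le aM$. Put $\chi_1=1$ and $\chi_a=\operatorname{sign}(\zeta_a-\zeta_{a-1})$ for $a\ge2$. This difference does not involve $\theta^*$.

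At time $aM$, the only edge is $(1,2)$ if $\chi_a=1$, and $(1,3)$ otherwise. At other times there are no edges. Agent $1$ has precision $t\tau^1$ up to time $M$, and at least $M\tau^1/2\ge\rho k\tau^1$ afterwards. No other agent sends anything, so $\rho_k\ge\rho$.

The variables $X_a=x_{aM}^1$ satisfy $X_a=X_{a-1}/2+\zeta_a$, with $X_0=0$. For $a\ge2$, the pair $X_a$ and $\zeta_a-\zeta_{a-1}$ is centered Gaussian with covariance $M\tau^1/2$, and its second member has variance $2M\tau^1$. Hence
\begin{align}\label{sort}
\E[\chi_aX_a]=\sqrt{\frac2\pi}\,\frac{M\tau^1/2}{\sqrt{2M\tau^1}}=\frac12\sqrt{\frac{M\tau^1}\pi}.
\end{align}
There are $N=\lceil k/M\rceil-1$ transmissions before time $k$, and the $a$-th one adds $\chi_aX_a/2$ to $x^2-x^3$. Thus
\begin{align}\label{diff}
\E[x_k^2-x_k^3]=\frac{N-1}4\sqrt{\frac{M\tau^1}\pi}.
\end{align}
We have $N-1\ge\frac1{3\rho}-2\ge\frac1{6\rho}$ and $|x_k^2-x_k^3|\le\sqrt{TkQ_k}$. Therefore $\E\sqrt{Q_k}\ge\sqrt{2/\pi}/(24\sqrt{n\rho})$, which implies the claim.
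\end{proof}

Together, the two bounds identify the retention needed for consistency and the retention needed for the centralized rate. Note that $Q_k/(Tk)$ is the precision-weighted average of the squared errors.

\begin{theorem}\label{thm_threshold}
Let $n\ge3$, and let $\{r_k\}$ be a deterministic nonincreasing sequence in $(0,1]$.

\noindent(1) If $kr_k\to\infty$, then $Q_k^*(r_k)/k\to0$ a.s. Otherwise, its upper limit is positive a.s.

\noindent(2) If $r_k\log\log k\to\infty$, then
\[
\limsup_{k\to\infty}\frac{Q_k^*(r_k)}{2\log\log k}=1\quad\text{a.s.}
\]
Otherwise, this upper limit exceeds $1$ a.s.
\end{theorem}

\begin{proof}
The first claim of each part follows from Eq.~\eqref{anytime} with $\alpha\downarrow0$, together with Eq.~\eqref{split} and Lemma~\ref{lem_lil}. This also holds for $n=2$. For the converses, recall that $\sqrt{Q_k^*(\rho)}$ is $1$-Lipschitz in the standardized noise, and that events whose probabilities tend to one occur infinitely often almost surely.

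In part (1), suppose that $r_k\le b/k$ for some $b\ge1$ and infinitely many $k$. Along these $k$, Theorem~\ref{thm_lower} and Lemma~\ref{lem_conc} give $Q_k^*(r_k)\ge k/(62^2nb)$ with probability tending to one.

In part (2), suppose that $r_K\le b/\log\log K$ for infinitely many $K$, and let $K\to\infty$ along them. Put $\rho=b/\log\log K$ and $\mu=1/(31\sqrt{n\rho})$. For $k\ge K$, we have $Q_k^*(r_k)\ge Q_k^*(\rho)=Z_k^2+D_k$, where $D_k$ is the supremum of the sum in Eq.~\eqref{split}. If $\sqrt{Q_k^*(\rho)}\ge3\mu/4$ and $|Z_k|\le\mu/4$, then $D_k\ge\mu^2/2$. So Theorem~\ref{thm_lower} and Lemma~\ref{lem_conc} give
\begin{align}\label{disp}
\Prob(D_k<\mu^2/2)\le3e^{-\mu^2/32}.
\end{align}
The variable $D_k$ is a function of the residuals $S_t^i-\bar\theta_k$ with $t\le k$. They are uncorrelated with every $Z_l$ with $l\ge k$. Since all are jointly Gaussian, $D_k$ is independent of $\{Z_l\}_{l\ge k}$.

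Let $\hat K=\lceil e^{\log^2K}\rceil$, so that $\log\log\hat K\sim2\log\log K$. Fix $\varepsilon\in(0,1/2)$ such that $\mu^2/2\ge2\varepsilon\log\log\hat K$ for large $K$. Apply Lemma~\ref{lem_lil} at both $K$ and $\hat K$. With probability tending to one, some $k\in[K,\hat K]$ has $Z_k^2\ge(2-\varepsilon)\log\log\hat K$. The event that $k$ is the \textit{last} such time depends only on $\{Z_l\}_{l\ge k}$, so Eq.~\eqref{disp} holds conditionally on it. Thus, with probability tending to one, some $k\ge K$ has $Q_k^*(r_k)\ge(2+\varepsilon)\log\log k$.
\end{proof}

\begin{rem}
The same proof applies if the supremum in $Q_k^*$ is restricted to the weights in Eq.~\eqref{weights}.
\end{rem}

\section{Undirected Graphs and Reserve Weights}\label{sec_weights}

We now give two settings in which the retention is bounded below for every graph sequence. The first includes all undirected graphs.

\begin{corollary}\label{cor_undirected}
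Use the weights in Eq.~\eqref{weights}, on graphs in which every edge lies on a directed cycle. Then $\rho_k\ge n^{1-n}$. Almost surely, $\theta_k^i\to\theta^*$ uniformly over all such graph sequences, and
\begin{align}\label{ulil}
\limsup_{k\to\infty}\ \sup_{\{\mathcal G_t\}}\frac{Q_k}{2\log\log k}=1.
\end{align}
\end{corollary}

\begin{proof}
We use a support argument of the kind found in~\cite{lorenz}. Let $u_k$ be the $i$-th unit vector. The support of $u_t$ contains that of $u_{t+1}$. If they are equal, no edge of $\mathcal G_t$ enters this set. Then no edge leaves it, and the smallest positive coordinate does not decrease. Otherwise, that coordinate shrinks by a factor of at most $n$, and this happens at most $n-1$ times. Hence $u_t^i\ge n^{1-n}$ for all $t$, and Eq.~\eqref{dual} gives $\tau_k^i\ge n^{1-n}k\tau^i$. The rest follows from Eqs.~\eqref{anytime} and~\eqref{split} and Lemma~\ref{lem_lil}.
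\end{proof}

On general directed graphs, the agents can enforce a lower bound themselves. Let agent $j$ keep $k\tau^j/2$ in reserve and split only the surplus $\beta_k^j=\tau_k^j-k\tau^j/2$. In other words, with $A_k$ as in Eq.~\eqref{weights}, run Eq.~\eqref{alg} with the matrices
\begin{align}\label{reserve}
\tilde A_k=I+(A_k-I)\operatorname{diag}(\beta_k^j/\tau_k^j).
\end{align}
Each message still consists of two numbers. The second part of the next corollary shows that this change keeps the $O(1/k)$ rate of~\cite{nou}, where the agents may have different means. A graph sequence is $B$-strongly connected if the union of the graphs at times $aB+1,\dots,(a+1)B$ is strongly connected for every $a\ge0$.

\begin{corollary}\label{cor_reserve}
Use the weights in Eq.~\eqref{reserve}.

\noindent(1) On all sequences of directed graphs, $\rho_k\ge1/2$. Hence $\E\sup_{\{\mathcal G_t\}}Q_k\le2C^2$, with $\gamma=1/n$, and the almost sure conclusions of Corollary~\ref{cor_undirected} hold over all these sequences.

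\noindent(2) Let $S_k^i\sim\mathcal N(\theta^i,1/\tau^i)$ with arbitrary means. If the graphs are $B$-strongly connected, possibly depending on the data, then $\E|\theta_k^i-\bar\theta_k|=O(1/k)$. In particular, $\E\theta_k^i=\sum_j\tau^j\theta^j/T+O(1/k)$.
\end{corollary}

\begin{proof}
We have $\beta_1=\tau/2$ and $\beta_{k+1}=A_k\beta_k+\tau/2$. So $\tau^j/2\le\beta_k^j\le\tau_k^j$, and $\tilde A_k$ is admissible with $\gamma=1/n$. Part (1) follows from Theorem~\ref{thm_upper} as before.

For part (2), any $nB$ consecutive times contain $n-1$ full connectivity windows. Each window enlarges the set reached from a given agent, until that set contains everyone. Thus any product of $nB$ consecutive matrices $A_t$ has all entries at least $n^{-nB}$, and $\beta_k^j\ge n^{-nB}(k-nB)T/2$. Since $\tau_k^j\le Tk$, the positive entries of $\tilde A_k$ are at least some $\eta>0$ that depends only on $n$, $B$ and $T$.

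It follows that products of $nB$ consecutive matrices $\tilde A_t$ have all entries at least $\eta^{nB}$. So the range of a backward trajectory contracts geometrically. If $u_k$ is the $i$-th unit vector, then $|u_t^j-u_1^1|\le C_1\lambda^{k-t}$, where $C_1$ and $\lambda<1$ depend only on $n$, $B$ and $T$. As $\sum_{t\le k}\sum_j\tau^j(s_t^j-\bar\theta_k)=0$,
\[
\tau_k^i(\theta_k^i-\bar\theta_k)=\sum_{t\le k}\sum_j(u_t^j-u_1^1)\,\tau^j(s_t^j-\bar\theta_k).
\]
Its absolute value is at most $C_1\sum_{t,j}\lambda^{k-t}\tau^j|s_t^j-\bar\theta_k|$, which has bounded expectation. Dividing by $\tau_k^i\ge k/2$ finishes the proof.
\end{proof}

The mixing estimates used in~\cite{nou} hold for each $B$-strongly connected sequence, so data dependence does not affect convergence under that assumption. However, their constants are exponential in $nB$, and the constant obtained in part (2) above is larger still. The constant in Theorem~\ref{thm_upper} involves no mixing time. For equal precisions and $\gamma=1/n$, it is polynomial in $n$.

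The closest results to Lemma~\ref{lem_var} are the bounds on the $s$-energy of averaging systems~\cite{chaz,ck}. The bound of~\cite{chaz} covers the graphs of Corollary~\ref{cor_undirected}, and with $s=1$ it could replace our lemma in that case, at the price of a constant exponential in $n$. It does not extend to general directed graphs, where one coordinate can oscillate forever between two others. Lemma~\ref{lem_var} bounds these oscillations by a quantity linear in the inverse of the smallest precision, which is what produces the sharp order $1/\rho$.

Several other ideas in the proofs have earlier sources. A backward trajectory defines a martingale with at most $n$ values at each time, and the gaps between such values are central to Sonin's decomposition--separation theorem~\cite{sonin}. For general martingales, variation bounds require $p>2$~\cite{lep}. That $p<2$ suffices for uniform bounds on empirical processes is due to Dudley~\cite{dudley}. The strict inequality matters here too: for $p=2$ we would have $\kappa=0$, and the sum of Eq.~\eqref{level} over the levels would grow with $k$. The union bound over dyadic times is standard for confidence sequences~\cite{howard}.

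\section{Examples}\label{sec_examples}

Both examples use the original weights in Eq.~\eqref{weights} and identical distributions $S_k^i\sim\mathcal N(\theta^*,1)$. Let $\chi_1=1$ and $\chi_t=\operatorname{sign}(s_t^1-s_{t-1}^1)$ for $t\ge2$. In the first example, two agents become certain of different wrong values.

\begin{proposition}\label{prop_three}
Let $n=3$. At time $t$, let the only edge be $(1,2)$ if $\chi_t=1$, and $(1,3)$ otherwise. Almost surely, $\tau_k^2/k$ and $\tau_k^3/k$ tend to $3/2$, while
\[
\theta_k^2\to\theta^*+\frac1{12\sqrt\pi},\qquad\theta_k^3\to\theta^*-\frac1{12\sqrt\pi}.
\]
\end{proposition}

\begin{proof}
This is the rule of Theorem~\ref{thm_lower} with $M=1$. We have $\tau_t^1\to2$. Up to a geometrically vanishing error, $x_t^1$ equals the stationary sequence $\sum_{h\ge0}2^{-h}\xi_{t-h}^1$, with the noise extended to all integer times. By the ergodic theorem, $\tau_k^2/k\to1+1/2$. By Eq.~\eqref{sort}, the same theorem gives
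\[
\frac{x_k^2}k\to\E\Big[\frac{1+\chi_t}2\cdot\frac{x_t^1}2\Big]=\frac1{8\sqrt\pi}.
\]
Dividing the two limits proves the claim for agent $2$. Agent $3$ is symmetric.
\end{proof}

Strong connectivity eventually removes this effect, but it may take exponentially long. We replace agents $2$ and $3$ by two groups of agents $(+,j)$ and $(-,j)$, with $1\le j\le m$. Each group is a chain with return edges, a standard example of slow directed mixing. Its permanent edges are $(\pm,j)\to(\pm,j+1)$ for $j<m$ and $(\pm,j)\to(\pm,1)$ for $j\ge2$. At time $t$, we add
\[
1\to(\chi_t,1),\quad(\chi_t,m)\to(-\chi_t,1),\quad(-\chi_t,m)\to1.
\]
Every one of these graphs is strongly connected.

\begin{proposition}\label{prop_exp}
For these graphs, with $n=2m+1$, $m\ge10$ and $k=2^{m-7}$, we have $\E Q_k\ge2^{m-7}/(400n)$.
\end{proposition}

\begin{proof}
Let $W=\sum_j(x_k^{(+,j)}-x_k^{(-,j)})$, so that $W^2\le nkQ_k$. The noise of the agents other than $1$ is independent of the graphs and contributes nothing to $\E W$.

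Given the graphs, start a Markov chain at agent $1$ at time $t$, and let it move from $j$ to $i$ at time $s$ with probability $[A_s]_{ij}$. The coefficient of $\xi_t^1$ in $W$ is the expected sign of the group occupied at time $k$, where agent $1$ has sign zero. If we use instead the first group entered by time $k$, we obtain the coefficient of $\xi_t^1$ in $x_k^2-x_k^3$ in Proposition~\ref{prop_three}. The two coefficients differ by at most twice the probability that the chain leaves a group before time $k$.

Fix a group, and let $P_s^j$ be the probability of being at its $j$-th agent at time $s$. For $j\ge3$, we have $P_{s+1}^j=(P_s^j+P_s^{j-1})/3$. By induction, $P_s^j\le2^{2-j}$ for $j\ge2$. The chain can leave a group only from its last agent, where it does so with probability $1/3$. So the coefficients differ by at most $2\cdot2k\cdot2^{2-m}/3=1/24$. By Eq.~\eqref{diff}, $\E|\xi_t^1|\le1$ and $k\ge8$,
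\[
\E W\ge\frac{k-2}{4\sqrt\pi}-\frac k{24}\ge\frac k{20}.
\]
Therefore $\E Q_k\ge(\E W)^2/(nk)\ge k/(400n)$.
\end{proof}

Thus, even under the connectivity assumption of~\cite{nou} with $B=1$, data dependence can raise $\E Q_k$ from at most $n$ to at least a constant times $2^{n/2}/n$. With the weights in Eq.~\eqref{reserve}, it is bounded by a polynomial in $n$ at all times.

\section{Conclusions}\label{sec_conclusions}

We determined how far the choice of the graphs can separate the errors of Gaussian learners from the precisions that they report. The worst-case overconfidence has the order of the inverse retention, and knowledge of future data changes it only by a factor independent of time and retention. This gives exact thresholds for consistency and for the law of the iterated logarithm, and weights that meet both on every sequence of directed graphs.

Our bounds are not sharp in the number of agents, and we have not tried to optimize the constant $C$. Its correct order is open. Other open cases are agents without observations, sharp bounds on the error of a single agent with low precision, and beliefs in general exponential families.

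\begin{thebibliography}{99}

\bibitem{jad} A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \textit{Games Econ. Behav.}, vol. 76, 2012.

\bibitem{nou} A. Nedi\'c, A. Olshevsky and C. A. Uribe, ``Distributed Gaussian learning over time-varying directed graphs,'' arXiv:1612.01600, 2016.

\bibitem{zhang} K. Zhang, Y. Liu, J. Liu, M. Liu and T. Ba\c{s}ar, ``Distributed learning of average belief over networks using sequential observations,'' arXiv:1811.07799, 2018.

\bibitem{wang} C. Wang and B. Chazelle, ``Gaussian learning-without-recall in a dynamic social network,'' arXiv:1609.05990, 2016.

\bibitem{baj} D. Bajovi\'c, ``Inaccuracy rates for distributed inference over random networks with applications to social learning,'' arXiv:2208.05236, 2022.

\bibitem{lobel} I. Lobel, A. Ozdaglar and D. Feijer, ``Distributed multi-agent optimization with state-dependent communication,'' \textit{Math. Program.}, vol. 129, 2011.

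\bibitem{tsil} T. Tsiligkaridis, ``Pathwise information certificates for decentralized adaptive sensing,'' arXiv:2610.10362, 2026.

\bibitem{bowen} T. R. Bowen, D. Dmitriev and S. Galperti, ``Learning from shared news: When abundant information leads to belief polarization,'' \textit{Quart. J. Econ.}, vol. 138, 2023.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, \textit{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{hw} P. Hartman and A. Wintner, ``On the law of the iterated logarithm,'' \textit{Amer. J. Math.}, vol. 63, 1941.

\bibitem{de} D. A. Darling and P. Erd\H{o}s, ``A limit theorem for the maximum of normalized sums of independent random variables,'' \textit{Duke Math. J.}, vol. 23, 1956.

\bibitem{touri} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \textit{IEEE Trans. Automat. Control}, vol. 59, 2014.

\bibitem{lorenz} J. Lorenz, ``A stabilization theorem for dynamics of continuous opinions,'' \textit{Physica A}, vol. 355, 2005.

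\bibitem{chaz} B. Chazelle, ``A sharp bound on the $s$-energy and its applications to averaging systems,'' arXiv:1802.01207, 2018.

\bibitem{ck} B. Chazelle and K. Karntikoon, ``The $s$-energy and its applications,'' arXiv:2410.22341, 2024.

\bibitem{sonin} I. M. Sonin, ``The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems,'' in \textit{Markov Processes and Related Topics}, IMS Collections, vol. 4, 2008.

\bibitem{lep} D. L\'epingle, ``La variation d'ordre $p$ des semi-martingales,'' \textit{Z. Wahrsch. Verw. Gebiete}, vol. 36, 1976.

\bibitem{dudley} R. M. Dudley, ``Fr\'echet differentiability, $p$-variation and uniform Donsker classes,'' \textit{Ann. Probab.}, vol. 20, 1992.

\bibitem{howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, ``Time-uniform, nonparametric, nonasymptotic confidence sequences,'' \textit{Ann. Statist.}, vol. 49, 2021.

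\end{thebibliography}

\end{document}
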